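\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{A Simpler Analysis of Stopping Active Learning\\ based on Stabilizing Predictions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Active learning saves annotation effort only if annotation is stopped at a suitable time.
The stabilizing predictions (SP) method stops when successive models have high Cohen's Kappa agreement on unlabeled data.
Bloodgood and Grothendieck proved that agreement above $T>0$ limits the change in F-measure to $\frac{4(1-T)}{T}$, and to $\frac{4(1-T)}{(p+1)T}$ when the models' shared positive predictions have precision $p$.
This paper gives a single proof of both bounds, a few lines long, directly from the definitions.
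It has two elements:
(1) high Kappa leaves few disagreements relative to the number of shared positive predictions; and
(2) both F-measures lie between two fractions that have the same denominator and whose numerators differ by twice the number of disagreements.
A short further calculation gives the best possible bound in terms of $T$ and $p$.
It equals $\frac{4(1-T)}{4-3T}$ at $p=0$ and $1-T$ at $p=1$.
\end{abstract}

\section{Introduction}

{\em Active learning} (AL) lowers the cost of training data by letting the learner choose which examples are annotated (e.g., \citealp{lewis1994}).
The savings depend on a rule for deciding when further annotation is no longer worthwhile, and a number of such rules have been proposed \citep{schohn2000,vlachos2008,bloodgood2009,altschuler2019}.
The {\em stabilizing predictions} (SP) rule of \citet{bloodgood2009} monitors the Kappa agreement between successive models.

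\citet{bloodgood2013} gave SP a performance guarantee: two models with high Kappa agreement have nearly the same F-measure,\footnote{F-measure always means the balanced measure $F_1$ of the positive class.} whatever the true labels are.
Theirs is the only earlier proof of this guarantee that we know of.
It splits the examples into eight classes, cross-multiplies the two F-measures, and regroups the resulting expression with the help of eleven auxiliary quantities.
Another lemma and two more theorems then take precision into account.

Several other works concern how far apart two F-measures can be.
\citet{altschuler2019} estimate the difference by treating the newer model as correct.
\citet{verma2026} determines the worst-case loss in smoothed Dice score (F-measure) between two given segmentations, and \citet{fernandez2026} compute the exact range of the difference once the disagreements have been labeled.
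One could also reach the precision-free guarantee by converting F-measure to the Jaccard index and applying the triangle inequality for Jaccard distance \citep{gilbert1972,kosub2016}.
That route moves the work into the triangle inequality and does not supply the dependence on precision.

The current paper proves the full guarantee, including the dependence on precision, without expanding the difference of the two F-measures and without appeal to any outside result.
We place both F-measures in one interval whose length can be read off.
The underlying idea is the familiar one that two models' accuracies differ by at most their rate of disagreement.
To carry it over to F-measure we enlarge a denominator until two fractions share it, a device also used in proofs of the Jaccard triangle inequality \citep[Theorem~4]{kosub2016}.
In addition, we answer the question of tighter bounds raised by \citet{bloodgood2013}, as far as the worst case is concerned.

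Section~\ref{sp} reviews SP and fixes notation.
Section~\ref{analysis} contains the proofs, and Section~\ref{conclusions} gives conclusions.

\section{The Stabilizing Predictions Stopping Method} \label{sp}

Let $M_{t-1}$ and $M_t$ be the binary classifiers trained in two successive rounds of AL.
SP applies both to an unlabeled {\em stop set} of $n$ examples and tallies their predictions as in Table~\ref{t:counts}.
We write $m=b+c$ for the number of examples on which they disagree.

\begin{table}[ht]
\centering
\begin{tabular}{cccc} \hline
          & \multicolumn{2}{c}{$M_t$} & \\ \cline{2-3}
$M_{t-1}$ & $+$   & $-$   & Total \\ \hline
$+$       & $a$   & $b$   & $a+b$ \\
$-$       & $c$   & $d$   & $c+d$ \\ \hline
Total     & $a+c$ & $b+d$ & $n$   \\ \hline
\end{tabular}
\caption{\label{t:counts} Joint predictions of the two models on the stop set.}
\end{table}

The two models predict the positive class at rates $q=(a+b)/n$ and $q'=(a+c)/n$.
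Their observed agreement is $A_o=1-m/n$ and their chance agreement is $A_e=qq'+(1-q)(1-q')$.
Kappa \citep{cohen1960} is defined, when $A_e<1$, by
\begin{equation} \label{kappa}
K_t=\frac{A_o-A_e}{1-A_e}=1-\frac{m}{n(1-A_e)}.
\end{equation}
SP stops after $K_t$ has stayed above a threshold $T$, such as $0.99$, for several rounds.

A model with $x$ true positives and $y$ errors (false positives plus false negatives) has F-measure
\begin{equation} \label{fmeasure}
F(x,y)=\frac{2x}{2x+y}.
\end{equation}
For $x,y\ge 0$, not both zero, this is nondecreasing in $x$ and nonincreasing in $y$.
Let $\Delta F_t$ be the F-measure of $M_t$ minus that of $M_{t-1}$, both measured against the unknown true labels of the stop set.
The {\em positive conjunction} of the models predicts positive on exactly the $a$ examples where both of them do.
Its precision $p$ is the fraction of those examples that are truly positive.

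\section{Analysis} \label{analysis}

Section~\ref{bounds} is the complete proof of the bounds of \citet{bloodgood2013}.
Section~\ref{tight} is a supplement that determines how far they can be improved.

\subsection{From Kappa agreement to change in performance} \label{bounds}

We first turn the hypothesis on Kappa into a bound on $m$.
The original proof passes through the same inequality, which it obtains by comparing Kappa with the F-measure between the models.

\begin{lemma} \label{few}
Suppose $K_t>T>0$. Then $Tm<2(1-T)a$. In particular, $a>0$.
\end{lemma}
\begin{proof}
We have $n(1-A_e)=n(q+q'-2qq')\le n(q+q')=2a+m$.
By Equation~\ref{kappa}, $T<K_t\le1$ and
\[
m=(1-K_t)\,n(1-A_e)<(1-T)(2a+m).
\]
Subtract $(1-T)m$ from both sides.
\end{proof}

The following Theorem contains all three theorems of \citet{bloodgood2013}: the general bound, the bound for perfect precision, and the bound for precision $p$.

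\begin{theorem} \label{main}
Suppose $K_t>T>0$, and let $p\in[0,1]$ be the precision of the positive conjunction on the stop set. Then
\[
|\Delta F_t|\le\frac{4(1-T)}{(p+1)T}\le\frac{4(1-T)}{T}.
\]
\end{theorem}
\begin{proof}
Let $u=pa$ be the number of true positives that the models share, and let $e$ be the number of errors that they share.
Every shared positive prediction is one or the other, so $u+e\ge a$ and hence $2u+e\ge(p+1)a>0$.

Take either model, and suppose it has $x$ true positives and $y$ errors.
Those that are not shared occur among the $m$ disagreements, so
\begin{equation} \label{box}
u\le x\le u+m, \qquad e\le y\le e+m.
\end{equation}
By monotonicity, $F(u,e+2m)\le F(x,y)\le F(u+m,e)$, that is,
\begin{equation} \label{interval}
\frac{2u}{2u+e+2m}\;\le\;F(x,y)\;\le\;\frac{2u+2m}{2u+e+2m}.
\end{equation}
Both models' F-measures lie in this interval. Therefore, by Lemma~\ref{few},
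\[
|\Delta F_t|\le\frac{2m}{2u+e+2m}\le\frac{2m}{(p+1)a}\le\frac{4(1-T)}{(p+1)T}. \qedhere
\]
\end{proof}

Note that the lower endpoint in Inequality~\ref{interval} allows $2m$ extra errors although at most $m$ can occur.
This slack makes the two denominators equal, which is why no cross-multiplication is needed.
The proof never asks which model is right on a disagreement, or which one predicted positive there, and it needs no separate cases for $p=0$ and $p=1$.

The proof also makes no use of the counts being integers.
With probabilities in place of counts and $n=1$, it shows that the population Kappa bounds the change in population F-measure in the same way.

\subsection{Tightness of the bounds} \label{tight}

Removing the slack costs a few lines of algebra and gives the exact worst case. Define
\[
B(T,p)=\frac{4(1-T)}{4-(3-p)T}\cdot\frac{2-T}{2-(1-p)T}.
\]

\begin{theorem} \label{sharp}
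Under the hypotheses of Theorem~\ref{main}, $|\Delta F_t|\le B(T,p)$.
For every $T\in(0,1)$ and every rational $p\in[0,1]$, no smaller bound holds for all stop sets, models, and true labels satisfying those hypotheses.
\end{theorem}
\begin{proof}
Let $u$ and $e$ be as in the proof of Theorem~\ref{main}, and put $z=u+e+m$, so that $z\ge a+m\ge u+m$.
By the Inequalities~\ref{box},
\begin{equation} \label{width}
|\Delta F_t|\le F(u+m,e)-F(u,e+m)=\frac{2mz}{(z+u)(z+u+m)}.
\end{equation}
As a function of $z$, the quantity $(z+u)(z+u+m)/z$ has derivative $1-u(u+m)/z^2$, which is nonnegative for $z\ge a+m$.
So Inequality~\ref{width} remains true when $z$ is replaced by $a+m$ in its last expression.
With $r=m/a$, this gives
\[
|\Delta F_t|\le G(r), \qquad\text{where}\qquad G(r)=\frac{2r}{1+p+2r}\cdot\frac{1+r}{1+p+r}.
\]
Both factors of $G$ are nonnegative and nondecreasing for $r\ge0$.
Lemma~\ref{few} gives $r<r_T$, where $r_T=2(1-T)/T$.
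Hence $|\Delta F_t|\le G(r_T)=B(T,p)$.

For the second claim, take any rational $r\in(0,r_T)$ and a positive integer $a$ for which $u=pa$ and $m=ra$ are integers.
In Table~\ref{t:counts}, set $b=0$ and $c=m$.
Let the truly positive examples be the $m$ disagreements together with $u$ of the $a$ shared positive predictions.
Then $e=a-u$, so $z=a+m$.
The models $M_t$ and $M_{t-1}$ have F-measures $F(u+m,e)$ and $F(u,e+m)$, respectively, so $\Delta F_t=G(r)$ for every $d$.
As $d\to\infty$,
\[
K_t=1-\frac{m}{2a+m-2a(a+m)/n}\;\longrightarrow\;\frac{2}{2+r}>\frac{2}{2+r_T}=T.
\]
Thus $K_t>T$ for large $d$.
Taking $r$ close to $r_T$ brings $\Delta F_t$ arbitrarily close to $B(T,p)$.
\end{proof}

The limit in this proof is an instance of the observation that Kappa approaches the F-measure between two raters as their shared negatives become numerous \citep{hripcsak2005}.
When $p=1$, the extremal labeling is the one that \citet{altschuler2019} assume for their estimate.

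Since $B(T,p)$ decreases in $p$, the best bound without an assumption on precision is $B(T,0)=\frac{4(1-T)}{4-3T}$.
Letting $T\to1$ shows that the constant $4$ in $\frac{4(1-T)}{T}$ cannot be lowered.
With perfect precision, on the other hand, $B(T,1)=1-T$ is less than half of the earlier bound $\frac{2(1-T)}{T}$.
Table~\ref{t:values} compares the two Theorems at $T=0.99$.

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|} \hline
Precision & Theorem~\ref{main} & Theorem~\ref{sharp} \\ \hline
0\%   & 0.0404 & 0.0388 \\ \hline
50\%  & 0.0269 & 0.0176 \\ \hline
80\%  & 0.0224 & 0.0123 \\ \hline
90\%  & 0.0213 & 0.0111 \\ \hline
100\% & 0.0202 & 0.0100 \\ \hline
\end{tabular}
\caption{\label{t:values} Bounds on $|\Delta F_t|$ at $T=0.99$, rounded to four decimal places.}
\end{table}

\section{Conclusions} \label{conclusions}

The guarantee behind SP follows from two facts:
(1) Kappa above $T$ permits fewer than $2(1-T)/T$ disagreements per shared positive prediction; and
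(2) $m$ disagreements confine both F-measures to an interval of length at most $\frac{2m}{(p+1)a}$.
Together they give the bounds $\frac{4(1-T)}{T}$ and $\frac{4(1-T)}{(p+1)T}$ of \citet{bloodgood2013} in one argument.

Narrowing the interval gives the optimal bound $B(T,p)$.
Any further improvement must therefore use more than $T$ and $p$, for example the proportion of shared negative predictions or a probabilistic model of the true labels.

\end{document}
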